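\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Be}{\mathrm{B}}

\begin{document}

\title{Sharp suboptimality bounds for the Wick--It\^o maximum principle in linear-quadratic control of SDDEs driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear-quadratic problem with delay and additive fractional noise posed by Douissi, Hilbert and Agram, with Hurst parameter $H>1/2$. The control given by their maximum principle is optimal only if the uncontrolled terminal state is deterministic. We determine the worst possible ratio of its cost to the optimal cost. Let $\theta=\pi(H-\frac12)$. Without the delay term, the supremum over horizons and noise intensities is exactly $\tan\theta/\theta$. For every horizon longer than the delay, the supremum over the coefficients is infinite, and it becomes exactly $1/\cos^2\theta$ when the conditional expectation in the adjoint equation is replaced by the quasi-conditional one. The last bound holds in any dimension for mean-field linear-quadratic delay systems with additive noise and deterministic data. For a random terminal target of Wiener chaos order at most $n$, the sharp constant is $1/\cos^{2n}\theta$.
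\end{abstract}

\section{Introduction}

A stochastic delay differential equation (SDDE) driven by a fractional Brownian motion (fBm) has memory both in its drift and in its noise. We measure what is lost when such an equation is controlled through the maximum principle of the Wick--It\^o calculus.

That principle goes back to Biagini, Hu, \O ksendal and Sulem \cite{BHOS}. Its adjoint equation is a backward stochastic differential equation (BSDE) driven by the fBm, which is solved with the quasi-conditional expectation of \cite{HO}. See \cite{HP}, and \cite{WS,DWS} for anticipated equations. Douissi, Hilbert and Agram \cite{DHA} carried the method over to mean-field SDDEs. Their adjoint equation involves two different expectations: the stochastic integral produces the quasi-conditional one, while the anticipated term contains the ordinary one. Their Theorem 6.2 asserts that this equation gives the optimal control of a linear-quadratic (LQ) problem with delay.

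Two other lines of work are close to ours. Kleptsyna, Le Breton and Viot \cite{KLV1,KLV2} and Duncan and Pasik-Duncan \cite{DP} solved the fractional regulator problem without delay. Its optimal control is the classical feedback plus a prediction term, and we borrow the completion of squares behind this formula. Bender and Viitasaari \cite{BV} showed that the quasi-conditional expectation has norm greater than one on the first chaos, and deduced that linear fractional BSDEs can be unsolvable. We know of no earlier bound on the relative loss of these controls that is uniform in the coefficients. Our results do not concern the approaches of \cite{HHS,BJ,HHL}, whose backward equations involve a standard Brownian motion.

Let $1/2<H<1$ and $\theta=\pi(H-\frac12)$. We first show that the LQ forward-backward system of \cite{DHA} is uniquely solvable, but that its control is optimal only in a degenerate case (Theorem \ref{never}). The question is then how much of the optimality claim survives. The table gives the exact supremum of the ratio between the cost obtained and the optimal cost.
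\begin{center}
\begin{tabular}{lcc}
\hline
No delay term & $\tan\theta/\theta$ & Theorem \ref{nodelay}\\
Delay, quasi-conditional anticipated term & $1/\cos^2\theta$ & Theorem \ref{sharp}\\
Delay, anticipated term as in \cite{DHA} & $+\infty$ & Theorem \ref{infinite}\\
\hline
\end{tabular}
\end{center}
In the first line the horizon and the noise intensity vary. In the other two, any horizon longer than the delay is fixed, and the deterministic coefficients vary with no common bound. For $H=3/4$ the two finite constants are $4/\pi$ and $2$.

The upper bound $1/\cos^2\theta$ extends to multidimensional mean-field LQ problems with delay, additive noise and deterministic data (Theorem \ref{upper}). For these problems it is also the exact worst-case price of applying the regulator designed for white noise to fractional noise. We now describe the setting.

\section{Statement of the problem}

Let $B^H$ be an fBm on $[0,T]$, let $\mathbb F=(\F_t)$ be its completed filtration, and take $\F=\F_T$. Throughout,
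\[
1/2<H<1,\qquad a=H-\tfrac12,\qquad \theta=\pi a .
\]
The set $\mathcal A_{\mathbb F}$ of admissible controls consists of the adapted processes in $L^2(\Omega\times[0,T])$. The state equation is
\begin{equation}\label{state}
dX(t)=[\beta_1(t)X(t-\delta)+\alpha(t)]dt+\beta_2(t)dB^H_t,\qquad X=x_0\ \text{ on }[-\delta,0].
\end{equation}
Here $\delta>0$, the functions $\beta_1,x_0$ are bounded and deterministic, and $\beta_2\in L^2[0,T]$ is deterministic. The cost, which is $-2J$ in the notation of \cite{DHA}, and the value are
\begin{equation}\label{cost}
\C(\alpha)=\mathrm{Var}\,X(T)+\E\int_0^T\alpha(t)^2dt,\qquad V=\inf_{\alpha\in\mathcal A_{\mathbb F}}\C(\alpha).
\end{equation}
Put $b(t)=\beta_1(t+\delta)$ for $t\le T-\delta$ and $b(t)=0$ otherwise. The system of \cite{DHA} consists of (\ref{state}), the relation $\alpha=p$, and
\begin{equation}\label{bsde}
\begin{aligned}
p(t)&=\xi+\int_t^Tb(s)\E[p(s+\delta)|\F_s]ds-\int_t^Tq(s)dB^H_s,\\
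\xi&=-(X(T)-\E X(T)).
\end{aligned}
\end{equation}
We require that $p\in\mathcal A_{\mathbb F}$, that $q$ be adapted, and that $q\chi_{(t,T]}$ be Skorohod integrable for every $t$. We call the resulting control $\alpha^*$.

A second control $\hat\alpha$ is obtained by replacing $\E[\,\cdot\,|\F_s]$ in (\ref{bsde}) with the quasi-conditional expectation $\hat\E[\,\cdot\,|\F_s]$. In that system we seek $p$ with a finite chaos expansion, so that $\hat\E$ is defined.

\medskip\noindent\textbf{Problem:} Find the suprema of $\C(\alpha^*)/V$ and $\C(\hat\alpha)/V$ over the data with $V>0$.

\section{Generalities}

\subsection{Fractional Brownian motion}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. A deterministic function $f$ is identified with its Wiener integral $\int_0^Tf\,dB^H$, so that
\[
\langle f,g\rangle=\int_0^T\!\!\int_0^Tf(s)g(t)\varphi_H(s,t)\,ds\,dt,\qquad \varphi_H(s,t)=H(2H-1)|s-t|^{2H-2}.
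\]
Let $\cH_n$ be the $n$th Wiener chaos, $\cH_{\le n}=\bigoplus_{j=0}^n\cH_j$, and $\cE=L^2([0,T],r^{2a}dr)$. Note that $L^2[0,T]\subset\cE\subset L^1[0,T]$.

\begin{lem}\label{angle}
The space $\cE$ is continuously embedded in $\cH_1$. If $f,g\in L^2[0,T]$ are supported in $[0,t]$ and $[t,T]$ respectively, then
\[
|\langle f,g\rangle|\le\sin\theta\,\|f\|\,\|g\| .
\]
For $0<t<T$ the constant is sharp, even among functions supported in a given neighbourhood of $t$.
\end{lem}

The constant is classical: on the Fourier side it expresses the norm of the Riesz projection with a power weight \cite{GKr}. We give a direct proof.

\begin{proof}
For $f$ on $(0,\infty)$ put $f^\sharp(v)=e^{Hv}f(e^v)$. Then $\int (f^\sharp)^2dv=\int f^2x^{2a}dx$, and
\[
\iint f(x)g(y)|x\pm y|^{2H-2}dx\,dy=\iint f^\sharp(v)g^\sharp(w)\kappa_\pm(v-w)\,dv\,dw,
\]
where $\kappa_\pm(v)=|e^{v/2}\pm e^{-v/2}|^{2H-2}$ is integrable. Let $\gamma=1-H$. Euler's beta integral $\Be$ and the reflection formula give
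\begin{align*}
\hat\kappa_+(\omega)&=|\Gamma(\gamma+i\omega)|^2/\Gamma(2\gamma),\\
\hat\kappa_-(\omega)&=2\,\mathrm{Re}\,\Be(\gamma+i\omega,1-2\gamma)
=\tfrac2\pi\Gamma(1-2\gamma)|\Gamma(\gamma+i\omega)|^2\sin(\pi\gamma)\cosh(\pi\omega).
\end{align*}
The embedding follows because $\hat\kappa_-$ is bounded and strictly positive. Moreover $\hat\kappa_+/\hat\kappa_-=\sin\theta/\cosh(\pi\omega)$. Applying Plancherel and Cauchy--Schwarz to $x\mapsto f(t-x)$ and $x\mapsto g(t+x)$ gives the inequality.

For sharpness take $f(t-x)=g(t+x)=x^{-H}\chi_{[e^{-2R},e^{-R}]}(x)$. As $R\to\infty$, their correlation tends to $\hat\kappa_+(0)/\hat\kappa_-(0)=\sin\theta$.
\end{proof}

We use three standard representations, see \cite[Section 5.1]{Nu}. Put
\[
c_H^2=\frac{H(2H-1)}{\Be(a,1-2a)},\qquad Sf(t)=\int_t^T(u-t)^{a-1}u^af(u)\,du .
\]
There is a Brownian motion $W$ generating $\mathbb F$ such that, for $f\in L^2[0,T]$ extended by zero,
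\begin{align}
\int_0^Tf\,dB^H&=c_H\int_0^Tt^{-a}Sf(t)\,dW_t,\label{MG}\\
\|f\|^2&=c_H^2\int_{-\infty}^T\Big(\int_s^T(u-s)^{a-1}f(u)\,du\Big)^2ds,\label{MVN}\\
\|f\|^2&=\mathrm{const}\int_\R|\hat f(\omega)|^2|\omega|^{-2a}d\omega.\label{Fourier}
\end{align}
Since $S:\cE\to L^2[0,T]$ is bounded, (\ref{MG}) extends to $\cE$.

\subsection{Conditional and quasi-conditional expectations}

Write $P_t=\E[\,\cdot\,|\F_t]$ and $Q_t=\hat\E[\,\cdot\,|\F_t]$. By definition $Q_t$ fixes the constants, and $Q_tf=f\chi_{[0,t]}$ on the first chaos. On the kernel of an element of $\cH_n$, the two operators act as $P_t^{\otimes n}$ and $Q_t^{\otimes n}$. Thus they are idempotents with the same range in each chaos, and $Q_sQ_t=Q_{s\wedge t}$.

\begin{lem}\label{proj}
Let $n\ge1$.
\begin{enumerate}
\item For $F\in\cH_{\le n}$, the map $t\mapsto Q_tF$ is continuous, and
\[
\|Q_tF\|\le\frac{\|F\|}{\cos^n\theta},\qquad \|F-Q_tF\|\le\frac{\|F-P_tF\|}{\cos^n\theta}.
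\]
\item If $0<t<t'\le T$ and $0<\lambda<1/\cos^n\theta$, there is an $\F_{t'}$-measurable $Z\in\cH_n$ with $\|Z\|=1$ and $\|Z-Q_tZ\|>\lambda$. For $n=1$ it can be taken to be a bounded function.
\end{enumerate}
\end{lem}

\begin{proof}
For $f,g$ as in Lemma \ref{angle},
\[
\|f+g\|^2\ge\|f\|^2+\|g\|^2-2\sin\theta\,\|f\|\|g\|\ge\cos^2\theta\,\|f\|^2 .
\]
Hence $\|Q_t\|\le1/\cos^j\theta$ on $\cH_j$. Continuity in $t$ follows by density of step kernels.

An idempotent $Q\ne0,\Id$ on a Hilbert space satisfies $\|\Id-Q\|=\|Q\|$, see \cite{Sz}. Since $\Id-Q_t=(\Id-Q_t)(\Id-P_t)$, the second inequality follows for $0<t<T$. At the endpoints $P_t=Q_t$.

Finally, let $h=f-(\sin\theta)g$, with $f,g$ from the end of the proof of Lemma \ref{angle}. Then $\|Q_th\|/\|h\|\to1/\cos\theta$. The kernels $h^{\otimes n}$ show that $Q_t$ has norm $1/\cos^n\theta$ on the $\F_{t'}$-measurable part of $\cH_n$. So does $\Id-Q_t$, which gives $Z$. The last assertion follows by density.
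\end{proof}

By (\ref{MG}),
\begin{equation}\label{SP}
S(P_tf)=\chi_{[0,t]}Sf .
\end{equation}
The prediction formula of Gripenberg and Norros \cite{GN} states, for step functions $f$, that $P_tf=Q_tf+\Pi_tf$, where $\Pi_tf$ vanishes on $[t,T]$ and
\begin{equation}\label{GN}
\Pi_tf(r)=\frac{\sin\theta}{\pi}\int_t^T\frac{u^a(u-t)^a}{r^a(t-r)^a}\,\frac{f(u)}{u-r}\,du,\qquad 0<r<t .
\end{equation}
The kernel $(y/x)^a/(x+y)$ is homogeneous of degree $-1$, and $\int_0^\infty y^{a-1/2}(1+y)^{-1}dy<\infty$. It therefore defines a bounded operator on $L^2(0,\infty)$. Consequently the $P_t$ are uniformly bounded on $\cE$, and (\ref{SP}), (\ref{GN}) hold for all $f\in\cE$. From the identity
\[
a\int_t^u(v-r)^{-a-1}(u-v)^{a-1}dv=\frac1{u-r}\Big(\frac{u-t}{t-r}\Big)^a
\]
we also obtain
\begin{equation}\label{GN2}
\Pi_tf(r)=\frac{a\sin\theta}{\pi r^a}\int_t^T(v-r)^{-a-1}Sf(v)\,dv,\qquad 0<r<t .
\end{equation}

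\section{Necessary and sufficient condition of optimality}

We begin by computing the value. Define $k$ backwards in steps of length $\delta$, and then $m$ and $\zeta$, by
\[
k(t)=1+\int_t^Tb(s)k(s+\delta)ds,\qquad m(t)=1+\int_t^Tk(s)^2ds,\qquad \zeta=k\beta_2 .
\]
Let $\mu$ be the probability measure on $[0,T]$ with $\mu([0,t])=1/m(t)$. It has an atom $1/m(0)$ at $0$ and density $k^2/m^2$ elsewhere.

When $d(kX)$ is integrated over $[0,T]$, the delayed terms cancel up to a constant. Hence
\begin{equation}\label{voc}
X(T)-\E X(T)=\zeta+\int_0^Tk(t)(\alpha(t)-\E\alpha(t))\,dt .
\end{equation}
Centring a control does not increase its cost, so let $\alpha$ be centred. Put $Z=\zeta$ and $y(t)=Z+\int_0^tk\alpha\,ds$. Pathwise, $(y^2/m)'=(\alpha+ky/m)^2-\alpha^2$, and thus
\begin{equation}\label{square}
\C(\alpha)=\frac{\|Z\|^2}{m(0)}+\int_0^T\Big\|\alpha(t)+\frac{k(t)}{m(t)}y(t)\Big\|^2dt .
\end{equation}
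The Volterra map $\alpha\mapsto\alpha+\frac km\int_0^\cdot k\alpha\,ds$ is a bijection of the centred admissible controls. The minimum is reached when its value is $-\frac km P_tZ$, and so
\begin{equation}\label{V}
V=\int_{[0,T]}\|Z-P_tZ\|^2\mu(dt).
\end{equation}
In particular, $V>0$ if and only if $\zeta\ne0$.

\begin{prop}\label{wp}
Each of the two systems of Section 2 has a solution, and $(X,p)$ is unique. Moreover $\xi\in\cE$, and $q$ can be taken to be a deterministic function in $\cE$. For the system (\ref{bsde}),
\begin{equation}\label{mild}
p(t)=Q_t\Big[\xi+\int_t^Tb(s)P_sp(s+\delta)ds\Big],\qquad \xi+\int_0^Tk(t)p(t)dt=-\zeta .
\end{equation}
For the second system the same holds with $Q_s$ in place of $P_s$.
\end{prop}

\begin{proof}
We treat (\ref{bsde}), the other case being identical.

The $n$th kernel of $\int_t^Tq\,dB^H$ is the symmetrization of a tensor whose last factor is annihilated by $Q_t$. It is therefore annihilated by $Q_t^{\otimes n}$. So every chaos component of a solution satisfies the first equation of (\ref{mild}); compare \cite[Theorem 3.8]{BV}. As $\E\xi=0$, we get $\E p=0$, and (\ref{voc}) gives the second equation.

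Let $\cK$ be $\cE$ or one of the $\cH_n$, $n\ge1$, and let $\cK_t$ be the common range of $P_t$ and $Q_t$ in $\cK$. Solving the first equation by steps gives $p(t)=R_t\xi$, with operators satisfying $\sup_t\|R_t\|<\infty$. The same induction shows that
\[
R_t\cK_s\subset\cK_{s\wedge t},\qquad R_t=k(t)\Id\ \text{ on }\cK_t .
\]
The operator $\Lambda=\Id+\int_0^Tk(t)R_t\,dt$ preserves each $\cK_s$. For $s<s'$, it acts on the quotient $\cK_{s'}/\cK_s$ as
\[
m(s')\Id+\int_s^{s'}k(t)R_t\,dt .
\]
Since $m\ge1$, this is invertible when $(s'-s)\|k\|_\infty\sup_t\|R_t\|<1$. We have $\cK_0=\{0\}$ and $\cK_T=\cK$, so induction along a fine partition shows that $\Lambda$ is bijective on $\cK$.

Taking $\cK=\cH_n$ for each $n$ proves uniqueness. For existence take $\cK=\cE$ and set
\[
\xi=-\Lambda^{-1}\zeta,\qquad p(t)=R_t\xi,\qquad q=\xi+\int_0^Tb(s)P_sp(s+\delta)ds .
\]
Then $q\chi_{(t,T]}=\xi+\int_t^Tb(s)P_sp(s+\delta)ds-p(t)$, which is (\ref{bsde}).
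\end{proof}

For the second system $R_t=k(t)Q_t$, so $\hat\alpha(t)=-k(t)Q_ty(T)$. Applying $Q_t$ to $y(T)=y(t)+\int_t^Tk\hat\alpha\,ds$ gives $m(t)Q_ty(T)=y(t)-(Z-Q_tZ)$. By (\ref{square}),
\begin{equation}\label{W}
\C(\hat\alpha)=\int_{[0,T]}\|Z-Q_tZ\|^2\mu(dt).
\end{equation}

\begin{thm}[Condition of optimality]\label{never}
The control $\alpha^*$ is optimal if and only if $k\beta_2=0$ a.e., that is, if and only if the uncontrolled terminal state is deterministic.
\end{thm}

\begin{proof}
If $\zeta=0$, then $\alpha^*=0$ and its cost is zero.

Conversely, let $\alpha^*=p$ be optimal. Differentiating the cost with the help of (\ref{voc}) gives $p(t)=k(t)P_t\xi$ for a.e.\ $t$. The second equation of (\ref{mild}) and (\ref{SP}) then yield
\begin{equation}\label{Sxi}
m\,S\xi=-S\zeta .
\end{equation}
Also $b(s)P_sp(s+\delta)=-k'(s)P_s\xi$. Inserting this and $P_s=Q_s+\Pi_s$ in the first equation of (\ref{mild}), we find
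\[
k(t)\Pi_t\xi+\int_t^Tk'(s)Q_t\Pi_s\xi\,ds=0\qquad\text{for a.e. }t .
\]
By (\ref{GN2}) and Fubini's theorem, this reads
\[
\int_t^T(v-r)^{-a-1}k(v)S\xi(v)\,dv=0\qquad\text{for a.e. }(r,t)\text{ with }r<t .
\]
Differentiation in $t$ gives $k\,S\xi=0$ a.e., and so $k\,S\zeta=0$ by (\ref{Sxi}). Multiply the last identity by $t^a\beta_2(t)$ and integrate. With $f(t)=t^a\zeta(t)$, the result is
\[
0=\int_0^Tf(t)S\zeta(t)\,dt=\frac12\int_0^T\!\!\int_0^T|u-t|^{a-1}f(t)f(u)\,dt\,du .
\]
The right side is a positive multiple of $\int|\hat f(\omega)|^2|\omega|^{-a}d\omega$. Hence $\zeta=0$.
\end{proof}

\begin{rem}
Theorem 6.2 of \cite{DHA} therefore cannot hold as stated. The gap is in the integration by parts formula \cite[Proposition 3.1]{DHA}, which omits the Malliavin derivative of the drift. For $X=B^H$ and $Y=\int_0^\cdot B^H_s\,ds$, that formula gives $\E[X(T)Y(T)]=T^{2H+1}/(2H+1)$, whereas the true value is $T^{2H+1}/2$. The product rule with the missing term is known, see \cite{HP}.
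\end{rem}

\section{Near-optimal maximum principle}

In this section we bound the loss of the quasi-conditional principle for a general system. Let the state take values in $\R^d$ and the control $u$ in $\R^{d'}$. With $X=x_0$ on $[-\delta,0]$, consider
\begin{equation}\label{gstate}
\begin{aligned}
dX(t)=\{&A_0X(t)+A_1X(t-\delta)+\bar A_0\E X(t)\\
&+\bar A_1\E X(t-\delta)+A_2u(t)\}dt+\sigma(t)dB^H_t .
\end{aligned}
\end{equation}
Write $U^\circ=U-\E U$. The cost is
\begin{equation}\label{gcost}
\begin{aligned}
\C(u)=\E\Big[&|M_1X^\circ(T)-F|^2+|\bar M_1\E X(T)|^2\\
&+\int_0^T\big(|M_0X^\circ(t)|^2+|\bar M_0\E X(t)|^2+|u(t)|^2\big)dt\Big].
\end{aligned}
\end{equation}
The matrices $M_1,\bar M_1$ are constant. The other matrices and $x_0$ are bounded deterministic functions of time, and $\sigma\in L^2([0,T];\R^d)$. The target $F$ is centred, with components in $\cH_{\le n}$ for some $n\ge1$. The problem of Section 2 is a special case with $F=0$.

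We use $Q_s$ in the anticipated term and write the adjoint equation in the form (\ref{mild}). Since $Q_tQ_s=Q_t$ for $t\le s$, the maximum condition and the adjoint equation are
\begin{equation}\label{gadj}
u(t)=A_2(t)^\top p(t),\qquad p(t)=Q_t\Big[\xi+\int_t^T\mathcal D(s,p)\,ds\Big],
\end{equation}
where
\begin{align*}
\xi&=-M_1^\top(M_1X^\circ(T)-F)-\bar M_1^\top\bar M_1\E X(T),\\
\mathcal D(s,p)&=\big(A_0^\top p+\bar A_0^\top\E p-M_0^\top M_0X^\circ-\bar M_0^\top\bar M_0\E X\big)(s)\\
&\qquad+\chi_{[0,T-\delta]}(s)\big(A_1^\top p+\bar A_1^\top\E p\big)(s+\delta).
\end{align*}

We need the factorization theorem of Gohberg and Krein \cite[Chapter IV]{GK}: if $K$ is a nonnegative Hilbert--Schmidt operator on $L^2([0,T];\R^{d'})$, then $\Id+K=L^*L$, where
\[
Lv(t)=v(t)+\int_0^tU(t,s)v(s)\,ds,\qquad \iint|U(t,s)|^2ds\,dt<\infty ,
\]
and $L^{-1}$ has the same form.

\begin{thm}[Uniform bound on the loss]\label{upper}
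The system (\ref{gstate}), (\ref{gadj}) has a unique solution with $p\in L^2([0,T];\cH_{\le n}^d)$. Its control $\hat u$ satisfies
\[
\C(\hat u)\le\frac1{\cos^{2n}\theta}\,\min_{u\in\mathcal A_{\mathbb F}}\C(u).
\]
When $F=0$ one may take $n=1$.
\end{thm}

\begin{proof}
\textbf{Step 1.} The functional $\C$ is defined for all square integrable $u$, adapted or not. Given $u$, let $\tilde p$ solve the linear equation
\[
\tilde p(t)=\xi+\int_t^T\mathcal D(s,\tilde p)\,ds .
\]
Let $Y$ be the derivative of $X$ in a direction $v$. Both $\tilde p$ and $Y$ are absolutely continuous in time, so ordinary integration by parts applies. It gives
\[
\E[\xi\cdot Y(T)]=\E\int_0^T\big\{A_2^\top\tilde p\cdot v+(M_0^\top M_0X^\circ+\bar M_0^\top\bar M_0\E X)\cdot Y\big\}dt .
\]
Hence $\nabla\C(u)=2(u-A_2^\top\tilde p)$.

Suppose that $u$ has components in $\cH_{\le n}$. Because $Q_tQ_s=Q_t$ for $t\le s$ and $\E Q_s=\E$, the process $p(t)=Q_t\tilde p(t)$ solves the second equation of (\ref{gadj}). It is the only solution, by Lemma \ref{proj} and Gronwall's inequality. The system thus amounts to finding an admissible $u$, with components in $\cH_{\le n}$, such that
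\begin{equation}\label{stat}
Q_t[\nabla\C(u)(t)]=0\qquad\text{for a.e. }t .
\end{equation}

\textbf{Step 2.} The mean and the centred part of (\ref{gstate}) decouple. Therefore
\[
\C(u)=\C_0(\E u)+\E|u^\circ|_{L^2}^2+\E|Gu^\circ+\mathcal Z|_{\mathcal Y}^2 .
\]
Here $\C_0\ge0$ is a deterministic, strictly convex and coercive quadratic functional. The vector $Gu^\circ+\mathcal Z$ is the pair $(M_1X^\circ(T)-F,\,M_0X^\circ(\cdot))$, viewed in the product $\mathcal Y$ of a Euclidean space and an $L^2$ space. The operator $G$ is deterministic and has a bounded kernel, so it is Hilbert--Schmidt. The element $\mathcal Z\in\mathcal Y\otimes\cH_{\le n}$ is centred and does not depend on $u$.

Factor $\Id+G^*G=L^*L$ and put $\eta=(L^*)^{-1}G^*\mathcal Z$. Expanding the squares gives
\begin{equation}\label{gsquare}
\C(u)=\C_0(\E u)+\nu+\int_0^T\|Lu^\circ(t)+\eta(t)\|^2dt,\qquad \nu=\E|\mathcal Z|_{\mathcal Y}^2-\E|\eta|_{L^2}^2 .
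\end{equation}
We have $\nu\ge0$, because $\nu$ is the value of $\C(u)-\C_0(\E u)$ at the possibly anticipating control $u=-L^{-1}\eta$. Since $L$ is a bijection of the centred admissible controls,
\begin{equation}\label{gmin}
\min_{\mathcal A_{\mathbb F}}\C=\min\C_0+\nu+\int_0^T\|\eta(t)-P_t\eta(t)\|^2dt .
\end{equation}

\textbf{Step 3.} The mean of (\ref{stat}) says that $\E u$ minimizes $\C_0$. Put $w(t)=Q_t[Lu^\circ(t)+\eta(t)]$. By (\ref{gsquare}), the centred part of (\ref{stat}) is
\[
w(t)+\int_t^TU(s,t)^\top Q_tw(s)\,ds=0 .
\]
This implies
\[
\|w(t)\|^2\le\frac1{\cos^{2n}\theta}\int_t^T|U(s,t)|^2ds\int_t^T\|w(s)\|^2ds .
\]
By Gronwall's inequality, the centred part of (\ref{stat}) is equivalent to $w=0$, that is, to $Lu^\circ(t)=-Q_t\eta(t)$. This determines a unique $\hat u$ in the required class, and
\[
\C(\hat u)=\min\C_0+\nu+\int_0^T\|\eta(t)-Q_t\eta(t)\|^2dt .
\]
Comparison with (\ref{gmin}) through Lemma \ref{proj} ends the proof.
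\end{proof}

\begin{rem}
If $F=0$, then $\eta(t)=\int_0^T\eta(t,r)dB^H_r$ and $L\hat u^\circ(t)=-\int_0^t\eta(t,r)dB^H_r$. None of $\C_0$, $L$ and the kernel $\eta(t,r)$ depends on $H$. So $\hat u$ is the same affine functional of the noise as the optimal control for $H=1/2$, where $P_t=Q_t$. The regulator designed for white noise thus loses at most the factor $1/\cos^2\theta=1/\sin^2(\pi H)$, whatever the dimension, horizon, delay and coefficients.
\end{rem}

\section{Applications}

We return to the scalar problem (\ref{state}), (\ref{cost}) and construct the examples that determine the three constants.

\subsection{The problem without delay term}

Assume $b=0$, as happens when $\beta_1=0$ or $T\le\delta$. Then $\alpha^*=\hat\alpha$, $k=1$ and $m(t)=M-t$, where $M=1+T$. Put $z(x)=\beta_2(M-x)$ on $[1,M]$ and $z=0$ elsewhere on $(0,\infty)$. Define
\[
\mathcal Iz(x)=\int_0^x(x-y)^{a-1}z(y)\,dy,\qquad V_\infty(z)=c_H^2\int_0^\infty(\mathcal Iz(x))^2\,\frac{dx}x .
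\]
Formula (\ref{W}) and Fubini's theorem give
\begin{equation}\label{Wz}
\C(\alpha^*)=\int_0^\infty\!\!\int_0^\infty\frac{z(x)z(y)\varphi_H(x,y)}{\max(x,y)}\,dx\,dy .
\end{equation}

\textbf{Step 1: $V\ge V_\infty(z)$.} Subtracting from $\beta_2$ a function supported in $[0,t]$ does not change the inner integral of (\ref{MVN}) for $s>t$. Hence
\[
\|\beta_2-P_t\beta_2\|^2\ge c_H^2\int_1^{m(t)}(\mathcal Iz)^2dx,\qquad \|\beta_2\|^2=c_H^2\int_1^\infty(\mathcal Iz)^2dx .
\]
Insert these in (\ref{V}), using the second formula for the atom at $0$. We get
\[
V\ge c_H^2\int_1^\infty\frac{(\mathcal Iz(x))^2}{\min(x,M)}\,dx\ge V_\infty(z).
\]

\textbf{Step 2: equality in the limit.} Fix a bounded $z$ with compact support in $[1,\infty)$, and let $T\to\infty$. By (\ref{MG}) and (\ref{V}),
\[
V=c_H^2\int_1^M\Big(\int_1^x(x-y)^{a-1}\Big(\frac{M-y}{M-x}\Big)^az(y)\,dy\Big)^2\frac{dx}x .
\]
For $x\le M/2$ the integrand is at most $4^a(\mathcal I|z|)^2/x$. This is integrable on $[1,\infty)$, since $\mathcal I|z|=O(x^{a-1})$. For $x>M/2$ the inner integral is $O(M^{2a-1}(M-x)^{-a})$, so this range contributes $O(M^{2a-2})$. By dominated convergence, $V\to V_\infty(z)$.

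\medskip
\textbf{Step 3: diagonalization.} Write $z(x)=x^{-a}h(\log x)$. In the variable $\log x$, both (\ref{Wz}) and $V_\infty$ are convolution forms. Indeed,
\begin{align*}
\C(\alpha^*)&=2H(2H-1)\int_\R h(v)\int_0^1r^{-a}(1-r)^{2a-1}h(v+\log r)\,dr\,dv,\\
\mathcal Iz(e^v)&=\int_0^1r^{-a}(1-r)^{a-1}h(v+\log r)\,dr .
\end{align*}
Plancherel's theorem gives
\begin{align*}
\C(\alpha^*)&=\frac{H(2H-1)}\pi\int_\R\mathrm{Re}\,\Be(1-a+i\omega,2a)\,|\hat h(\omega)|^2d\omega,\\
V_\infty(z)&=\frac{c_H^2}{2\pi}\int_\R|\Be(1-a+i\omega,a)|^2\,|\hat h(\omega)|^2d\omega .
\end{align*}
Let $\rho(\omega)$ be the quotient of the two multipliers, and put $w=\pi\omega$. By the reflection formula,
\begin{align*}
\rho(\omega)&=\frac{2\Gamma(2a)\Gamma(1-2a)}{\Gamma(a)\Gamma(1-a)}\,|\Gamma(1+i\omega)|^2\,\mathrm{Re}\,\frac1{\Gamma(1+a+i\omega)\Gamma(1-a-i\omega)}\\
&=\frac1{\cos\theta}\,\frac w{\sinh w}\,\mathrm{Re}\,\frac{\sin(\theta+iw)}{\theta+iw}
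=\frac{(\theta\tan\theta)\,w\coth w+w^2}{\theta^2+w^2}.
\end{align*}
The partial fraction expansions of $\coth$ and $\cot$ give $w\coth w\le1+w^2/3$ and $\theta\cot\theta\le1-\theta^2/3$. The latter is the same as $1+\frac13\theta\tan\theta\le\tan\theta/\theta$. Therefore
\[
(\theta\tan\theta)\,w\coth w+w^2\le\theta\tan\theta+\frac{\tan\theta}\theta\,w^2 ,
\]
which means that $\rho(\omega)\le\rho(0)=\tan\theta/\theta$.

Both multipliers are bounded, continuous, and positive at $0$. For $h=\chi_{[0,R]}$, the function $|\hat h|^2/(2\pi R)$ is the Fej\'er kernel. Hence $\C(\alpha^*)/V_\infty(z)\to\rho(0)$ as $R\to\infty$. Together, the three steps prove the following.

\begin{thm}\label{nodelay}
If $\beta_1=0$ or $T\le\delta$, then
\[
\C(\alpha^*)\le\frac{\tan\theta}{\theta}\,V .
\]
No smaller constant is valid for all $T$ and $\beta_2$. The constant is approached by $\beta_1=0$ and
\[
\beta_2(t)=(1+T-t)^{1/2-H}\chi_{\{1+T-t\le e^R\}},
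\]
letting first $T\to\infty$ and then $R\to\infty$.
\end{thm}

\subsection{Delay with a quasi-conditional anticipated term}

Fix $T>\delta$ and put $t_0=T-\delta$. We allow a centred target $F\in\cH_{\le n}$, so that the terminal cost is $\mathrm{Var}(X(T)-F)$ and $\hat\alpha$ is the control of Theorem \ref{upper}. We still have $\hat\alpha(t)=k(t)Q_t\xi$, and the derivations of (\ref{V}) and (\ref{W}) hold unchanged with $Z=\zeta-F$.

The idea is to concentrate $\mu$ at a time where Lemma \ref{proj} is almost an equality. Let $t_0<t'\le T$ and $0<\lambda<1/\cos^n\theta$, and take $Z$ from Lemma \ref{proj} with $t=t_0$. For $1/N<\min(\delta,t_0)$ choose $\beta_1=N^2\chi_{[T-1/N,T]}$. Then
\[
k(t)=1+N^2\min\{(t_0-t)^+,1/N\}\ge1 .
\]
To realize the chosen $Z$, take $F=0$ and $\beta_2=Z/k$ if $n=1$. If $n\ge2$, take $F=-Z$ and $\beta_2=0$.

We have $m(t)=1+T-t$ for $t\ge t_0$. Since $\|Z\|=1$ and $P_tZ=Z$ for $t\ge t'$, formula (\ref{V}) gives
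\[
V\le\mu([0,t'])=\frac1{1+T-t'} .
\]
For fixed $s<t_0$, we have $m(s)\to\infty$ as $N\to\infty$, and hence $\mu((s,t_0])\to1/(1+\delta)$. By (\ref{W}) and the continuity of $t\mapsto Q_tZ$,
\[
\liminf_{N\to\infty}\frac{\C(\hat\alpha)}V\ge\lambda^2\,\frac{1+T-t'}{1+\delta}.
\]
Let $t'\downarrow t_0$ and $\lambda\uparrow1/\cos^n\theta$. The limit matches the bound of Theorem \ref{upper}.

\begin{thm}\label{sharp}
For all $T>\delta>0$, the problem of Section 2 satisfies
\[
\sup_{\beta_1,\beta_2:\,V>0}\frac{\C(\hat\alpha)}V=\frac1{\cos^2\theta}=\frac1{\sin^2(\pi H)} .
\]
If centred targets $F\in\cH_{\le n}$ are also allowed, the supremum is $1/\cos^{2n}\theta$. In particular, no finite constant is valid for targets of all orders.
\end{thm}

\subsection{Delay with a conditional anticipated term}

We finally consider $\alpha^*$, with no target. A rapidly oscillating $\beta_2$ produces little noise at time $T$. If $\beta_1$ oscillates at the same frequency, the prediction in (\ref{bsde}) multiplies the two oscillations, and their product does not average out.

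Fix $T>\delta$. Put $t_0=T-\delta$, $\ell=\frac12\min(\delta,t_0)$ and $I=[t_0-\ell,t_0]$. For a positive integer multiple $N$ of $2\pi/\ell$, let
\begin{equation}\label{ex}
\begin{gathered}
\beta_1(t)=N\cos(N(T-t))\chi_{[T-\ell,T]}(t),\qquad \beta_2(t)=(1+T-t)g(t),\\
g(t)=\sin(N(T-t))\chi_{[T-\ell,T]}(t).
\end{gathered}
\end{equation}
Since $I+\delta\subset(t_0,T]$, we have
\[
b(t)=N\cos(N(t_0-t))\chi_I(t),\qquad k(t)=1+\int_t^Tb(s)ds=1+\sin(N(t_0-t))\chi_I(t),
\]
and $\zeta=\beta_2$. The constants below depend only on $H,T,\delta$.

\medskip
\textbf{Step 1: the zero control is cheap.} Integration by parts gives $|\hat\beta_2(\omega)|=O(1/N)$ for $|\omega|\le N/2$, and $\beta_2$ is bounded in $L^2$ uniformly in $N$. Splitting (\ref{Fourier}) at $|\omega|=N/2$, we obtain
\begin{equation}\label{small}
0<V\le\C(0)=\|\beta_2\|^2=O(N^{-2a}).
\end{equation}

\textbf{Step 2: isolating one term of $p$.} For $t\ge t_0$ we have $p(t)=Q_t\xi$. For $t\le t_0$ the function $p(t)$ vanishes on $(t_0,T]$. On that interval, the second equation of (\ref{mild}) therefore reads $(1+T-r)\xi(r)=-\beta_2(r)$. Thus $\xi=\xi_0-g$, where $\xi_0=Q_{t_0}\xi$.

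For $t\le\ell/2$, the first equation of (\ref{mild}) becomes
\[
p(t)=Q_t\Big[\xi+\int_Ib(s)P_s\xi_0\,ds-h\Big],\qquad h=\int_Ib(s)P_sQ_{s+\delta}\,g\,ds .
\]
By (\ref{SP}), the operator $S$ maps the middle term to $(k-1)S\xi_0$. As $|k-1|\le1$, formula (\ref{MG}) bounds the norm of that term by $\|\xi_0\|$. Lemma \ref{proj} now gives
\begin{equation}\label{hbound}
\|Q_th\|\le\|p(t)\|+\frac{2\|\xi\|}{\cos^2\theta},\qquad t\le\ell/2 .
\end{equation}

\textbf{Step 3: this term stays large.} Use (\ref{GN}) with $s=t_0-x$ and $u=T-y$. For $0<r<\ell/2$,
\[
r^ah(r)=\int_0^\ell\sin(Ny)\int_0^yN\cos(Nx)\,\psi(r,x,y)\,dx\,dy,\qquad
\psi=\frac{\sin\theta}\pi\,\frac{u^a(u-s)^a}{(s-r)^a(u-r)} .
\]
On $[0,\ell/2]\times[0,\ell]^2$ we have $u-s\ge\ell$ and $s-r\ge\ell/2$. So $\psi$ is smooth and strictly positive there, and it does not depend on $N$.

Two integrations by parts show that the inner integral is $\sin(Ny)\psi(r,y,y)+O(1/N)$. Since $\sin^2(Ny)=\frac12(1-\cos(2Ny))$, one more gives
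\[
r^ah(r)=\frac12\int_0^\ell\psi(r,y,y)\,dy+O(1/N),
\]
uniformly in $r$. For large $N$, it follows that $h\ge c_1>0$ on $(0,\ell/2)$. Because $\varphi_H>0$, we get $\|Q_th\|\ge c_1t^H$ for $t\le\ell/2$.

Square (\ref{hbound}) and integrate over $[0,\ell/2]$. This yields
\[
\C(\alpha^*)=\|\xi\|^2+\int_0^T\|p(t)\|^2dt\ge c_2>0 .
\]
Comparing with (\ref{small}), we reach the last result.

\begin{thm}\label{infinite}
For all $T>\delta>0$ there is $c=c(H,T,\delta)>0$ such that, for the coefficients (\ref{ex}) and all large $N\in(2\pi/\ell)\mathbb N$,
\[
\C(\alpha^*)\ge c\,N^{2H-1}\,\C(0)\ge c\,N^{2H-1}\,V>0 .
\]
Here $N=\|\beta_1\|_\infty$. Thus $\sup_{\beta_1,\beta_2}\C(\alpha^*)/V=+\infty$, and $\alpha^*$ can cost arbitrarily many times more than the zero control. For the same coefficients, $\C(\hat\alpha)\le V/\cos^2\theta$.
\end{thm}

\end{document}
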